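# Online Selective Classification with Few Classifiers on the Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online selective classification with limited feedback, a device labels easy instances itself and abstains on the rest, which go to a server that supplies the true label. Existing schemes evaluate every candidate classifier on every instance. We ask how many classifiers the device must carry if they can be replaced only when it abstains.

Against adaptive adversaries, the optimal trade-off is $\tilde O(T^\alpha)$ excess abstentions and $\tilde O(T^{1-\alpha})$ mistakes. We show that attaining it, with polylogarithmic dependence on the size of the class, takes $\Theta(\log T/\log\log T)$ classifiers when $\alpha>1/2$, and $(\log\log T)^{1-o(1)}$ classifiers when $\alpha\le 1/2$. With a fixed number $k$ of classifiers, the best mistake exponent is $1-\alpha+(2\alpha-1)_+/k+O(k^{-3/2})$. The upper bounds extend to classes of finite Littlestone dimension. Against oblivious adversaries, two classifiers suffice for every $\alpha\ge1/2$.

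## 1 Introduction

Suppose that a battery-powered camera runs a few small models and forwards to a server the images that they cannot handle. The server labels these images reliably. It can also use them to choose better small models, and attach these to its reply. Between two such contacts the camera runs whatever it was last sent, and the server sees nothing.

Gangrade, Kag, Cutkosky and Saligrama [GKCS21] introduced online selective classification with limited feedback to study systems of this kind. Their learner sees a label only if it abstains, and it competes with the error-free classifier that abstains least in a class of size $N$. They showed that $R$ excess abstentions over $T$ rounds force $\Omega(T/R)$ mistakes, and gave a scheme that makes $\tilde O(NT/R)$ mistakes against adaptive adversaries. For such adversaries they obtained logarithmic dependence on $N$ only at worse rates in $T$, and they left open whether both can be had at once. They also asked about infinite classes, and about exploration that adapts to the context.

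Their model leaves out one feature of the application. All of their schemes evaluate every surviving member of the class on every instance, and a device able to do that would have little need of a server. We therefore give the device $k$ *slots*. It sees an instance only through the $k$ classifiers in its slots, and these can be changed only when it abstains.

The difficulty is that the stored classifiers stay in use for about $T/R$ rounds. During this time an adaptive adversary can learn about them from the device's behaviour, and then present instances on which they err while nearly all of the class does not. Catching such an error teaches the server almost nothing.

We construct a scheme that makes $O(T\log N/R)$ mistakes with $O(\log T)$ slots, however large the class. We then determine how far the number of slots can be reduced. For $R=T^\alpha$, the answer changes exponentially at the point where mistakes and excess abstentions balance.

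| | $0<\alpha\le 1/2$ | $1/2<\alpha<1$ |
|---|---|---|
| Slots sufficient for $\tilde O(T^{1-\alpha})$ mistakes | $O(\log\log T)$ | $O(\log T/\log\log T)$ |
| Slots necessary | $\Omega(\log\log T/\log\log\log T)$ | $\Omega(\log T/\log\log T)$ |
| Loss in the mistake exponent with $k$ slots | between $k^{-O(k)}$ and $2^{-\Omega(k)}$ | $(2\alpha-1)/k+O(k^{-3/2})$ |

The lower bounds allow the device unlimited memory and randomness.

### 1.1 Related Work

The closest work is [GKCS21], whose game, competitor and performance metrics we retain. Feedback tied to one action also appears in KWIK learning [LLWS11], apple tasting [HLL00, RSRT24] and label-efficient prediction [CLS05]. We use the exploratory coin of label-efficient prediction, as [GKCS21] does. Our update rewards classifiers that commit to an answer when the learner does not, which resembles the apple-tasting update of Chase and Mehalel [CM24]. These works do not limit the number of classifiers that are evaluated.

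In prediction with limited advice [SBC13, SB23] and with queried hints [BGIKM23], the learner consults few experts, but may choose them afresh in each round. We borrow from [BGIKM23] the idea that the better of two draws pays for the second-order term of exponential weights. Query by committee [SOS92] uses disagreement among sampled hypotheses to request labels. Hanneke, Livni and Moran [HLM21] learn from full feedback using majority votes whose size is proportional to the dual VC dimension. Our slot counts do not depend on the class. Other works limit the learner's total memory [PR23], or the number of distinct experts used against an oblivious adversary [Few26].

Retiring a random object once it has influenced the output is the sketch-switching method of Ben-Eliezer, Jayaram, Woodruff and Yogev [BJWY20], and one part of our scheme follows it. Here each resupply costs an abstention, which must be recovered from rounds on which the competitor abstains and the learner does not.

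## 2 Setting, and Problem Formulation

**Setup** Let $\mathcal F$ be a class of $N$ functions from $\mathcal X$ to $\mathcal Y\cup\{\bot\}$, where $\mathcal Y$ is finite. As in [GKCS21], $\mathcal F$ contains the function $f_\bot$ that always abstains, and the horizon $T\ge2$ is known. On an example $(x,y)$, we call $f$ *correct* if $f(x)=y$, *silent* if $f(x)=\bot$, and *wrong* otherwise. We write $L=1+\log N$, and use $C$ for absolute constants.

**The Game** A *$k$-slot learner* starts by loading at most $k$ members of $\mathcal F$. In round $t$ the adversary picks $(X_t,Y_t)$. The learner observes the values of the loaded classifiers at $X_t$, and plays $\widehat Y_t\in\mathcal Y\cup\{\bot\}$. If $\widehat Y_t=\bot$, it observes $(X_t,Y_t)$ and may reload its slots. Otherwise it observes nothing more. Every $k$-slot learner is also a learner in the sense of [GKCS21].

**Adversaries** An *adaptive* adversary knows the learner's algorithm and the history $(X_s,Y_s,\widehat Y_s)_{s<t}$. It does not see the learner's random choices. An *oblivious* adversary draws the whole sequence in advance. This includes i.i.d. data.

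**Performance Metrics** Let $M_T$ count the rounds with $\widehat Y_t\notin\{\bot,Y_t\}$, and $A_T$ those with $\widehat Y_t=\bot$. Among the members of $\mathcal F$ that are never wrong, let $f^*$ be one that is silent least often, and let $A_T^*$ be the number of rounds on which it is silent.

**Solution Concept** The number of slots may be fixed, or may grow with $T$.

**Definition.** The rates $(\alpha,\mu)$ are *achievable with $k$ slots* if there is a $c$ such that, for all large $T$ and every finite class, some $k$-slot learner guarantees
$$\mathbb E[A_T-A_T^*]\le T^\alpha\log^c(NT),\qquad \mathbb E[M_T]\le T^\mu\log^c(NT)$$
against all adaptive adversaries. For fixed $k$, let $\mu_k(\alpha)$ be the infimum of such $\mu$.

By [GKCS21, Cor. 6], no learner achieves $\mu<1-\alpha$.

## 3 The Adversarial Case

Our scheme, RELAY, keeps weights on $\mathcal F$ at the server and fills the slots with independent draws from the normalised weights $\pi$. An *epoch* lasts from one loading to the next abstention. The draws have three roles.

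A *gate* is a committee whose label is played while its members nearly agree. Either half of the gate determines this label, so the other half acts as a holdout, and the label rarely has small weight under $\pi$.

When the gate is divided or silent, the decision passes to a few *scouts* that have never been used. This reveals information, so the gate and the scouts are then retired and a fresh set takes over. When no set remains, the device abstains. An exchangeability argument shows that the earlier handovers pay for this abstention.

Finally, *panels* monitor the gate. A panel never chooses a label, but it raises the exploration rate when one of its members objects. Each panel covers a range of weights that the previous one misses, and the ranges shrink doubly exponentially.

The parameters are a budget $R$ and integers $r\ge1$, $n\ge7$, $m\ge0$. Put
$$J=200,\qquad \lambda=T^{1/r},\qquad \Lambda=4\lambda,\qquad \Lambda_l=\Lambda^{2^{1-l}},\qquad h(i)=\begin{cases}0& i\le r,\\ \min(1,\lambda^{i-2r})& i>r.\end{cases}$$

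> **Algorithm 1: RELAY**
>
> **Phase** $j=0,1,\dots$ Set $B_j=2^jR/J$, $p=B_j/T$, $\eta=L/B_j$, and $w(f)=1$ for all $f$. If $p>1/J$, abstain in all remaining rounds. If $64nm\Lambda^2p>1$, take $m=0$ in this phase. Run epochs until $\Phi:=\frac1N\sum_f w(f)\le e^{-4JL}$.
>
> **Epoch** Let $\pi\propto w$. With independent draws from $\pi$, load $m$ panels of $n$ classifiers each, and $J$ *stages*, each consisting of a gate of $8r$ classifiers and $8$ scouts. Play as follows until an abstention occurs.
>
> 1. If all stages are retired, abstain. Otherwise use the first unretired stage. Let $v_t\in\mathcal Y$ be a most frequent label in its gate, let $i_t$ be the number of gate members that do not output $v_t$, and put $h_t=h(i_t)$.
> 2. With probability $h_t$ the round is a *handover*. Abstain with probability $1/J$. Otherwise play the first label offered by the stage's scouts, abstaining if all are silent. Retire the stage.
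> 3. Otherwise the round is *routine*. Toss a coin of bias $p$. Panel $l\in\{1,\dots,m\}$ *objects* if one of its members does not output $v_t$, and it then tosses a coin of bias $p\Lambda_l$. Abstain if any coin shows heads. Otherwise play $v_t$.
>
> **Update** After abstaining in round $t$, compute the probability $q_t$ of having done so, over this round's coins and the draw of the current scouts. Put $c_t=\min\{1,\eta(1-q_t)/q_t\}$. Multiply $w(f)$ by $1/(1-\eta)$ if $f$ is correct, by $1/(1+c_t)$ if it is silent, and by $1/2$ if it is wrong.

The analysis rests on the following lemma, which charges the mistakes of an epoch to a fall in $\Phi$.

**Lemma 1.** *Suppose that*
$$1/T\le p\le 1/J,\qquad \eta\le 1/(J\lambda),\qquad 64nm\Lambda^2\max(p,\eta)\le1. \tag{1}$$
*Condition on the past at the start of an epoch. Let $\bar T$ be its expected length, and let $\Phi'$ be the value of $\Phi$ at its end. There is a $D\ge0$ such that*
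$$\mathbb E[\Phi'/\Phi]\le 1+3\eta p\bar T-D/8,$$
*and the expected number of mistakes in the epoch is at most $2\bar T/T+C\xi D/p$. Here $\xi=\lambda$ if $m=0$, and $\xi=\big(\lambda^{2^{1-m}}(1+p/\eta)\big)^{1/(n-3)}$ otherwise.*

The lemma alone does not limit mistakes, because the weight of $f^*$ can fall, and $\Phi$ with it. The phases deal with this. A small $\Phi$ shows that the learner has abstained much less than every error-free classifier, and this surplus pays for doubling the exploration rate. The lemma and the next two theorems are proved in §A.

**Theorem 2.** *RELAY uses $1600(r+1)+nm$ slots. If $C(1+nm)\lambda^2L\le R\le T$, then against every adaptive adversary $\mathbb E[A_T-A_T^*]\le R$, and*
$$\mathbb E[M_T]\le\begin{cases} C\lambda\,\dfrac{TL}{R}& m=0,\\[2ex] C\,\dfrac{TL}{R}\left(\lambda^{2^{1-m}}\Big(1+\dfrac{R^2}{TL}\Big)\right)^{1/(n-3)}+Cnm\lambda^3L& m\ge1.\end{cases}$$

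**Dependence on $N$** Take $m=0$ and $r=\lceil\log_2T\rceil$. Then $O(\log T)$ slots give $O(T\log N/R)$ mistakes whenever $CL\le R\le T$. In particular, both regrets can be $O(\sqrt{T\log N})$. So the whole frontier $\alpha+\mu=1$ is attainable with logarithmic dependence on $N$, as asked in [GKCS21].

**Infinite Classes** Let $d$ be the Littlestone dimension of the binary class $\{(x,z)\mapsto \mathbf 1\{f(x)=z\}:f\in\mathcal F\}$, where $z$ ranges over $\mathcal Y\cup\{\bot\}$.

**Theorem 3.** *If $d<\infty$, a variant of RELAY that loads only members of $\mathcal F$ satisfies Theorem 2 with $L=O\big((d+1)(\operatorname{polylog}T+\log|\mathcal Y|)\big)$.*

## 4 Lower Bounds

Both bounds below use binary labels, and are proved in §B. Let $R$ be a positive integer and put $u=\lceil\log_2(2T)\rceil$. Call a learner *$R$-frugal* if $\mathbb E[A_T-A_T^*]\le R$ against every adaptive adversary.

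The first adversary guesses the contents of the slots and silences every other classifier. A device for which the guess is right notices nothing. The adversary waits until the device is likely to keep predicting, and then corrupts the labels. Since $f^*$ is silent during these tests, each test gives the learner about $T/R$ free abstentions. Only about $R^2/T$ tests are therefore affordable.

**Theorem 4.** *Let $a,k\ge1$ be integers with $(6a)^{k+1}\le R^2/T$, and let $R\le T/(8u)$. There is a class of size $N=ak+2$ on which every $R$-frugal $k$-slot learner has, against some adaptive adversary,*
$$\mathbb E[M_T]\ge \frac{a}{128u}\cdot\frac TR .$$

In this range the mistakes grow linearly in $N/k$. So a linear dependence on $N$, as in [GKCS21, Thm. 2], is unavoidable for a device with few slots.

When $R\le\sqrt T$, tests by silence cost the adversary too much. The second adversary uses sparse disagreements to locate the stored classifiers one at a time.

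**Theorem 5.** *Let $V=\min(R,T/R)$, $Q=104k^2$ and $\zeta=V^{1/(8Q^k)}$, and suppose that $\zeta\ge(6u)^k$. There is a class of size $4kT+1$ on which every $R$-frugal $k$-slot learner has $\mathbb E[M_T]\ge 2^{-13}\zeta\,T/R$ against some adaptive adversary.*

### 4.1 Rates

**Corollary 6.** *Fix $\alpha\in(0,1)$.*

1. *If $\alpha>1/2$, then $\mu_k(\alpha)=1-\alpha+(2\alpha-1)/k+O(k^{-3/2})$ as $k\to\infty$. To achieve $(\alpha,1-\alpha)$, $\Theta(\log T/\log\log T)$ slots are necessary and sufficient.*
2. *If $\alpha\le1/2$, then $k^{-O(k)}\le\mu_k(\alpha)-(1-\alpha)\le2^{-\Omega(k)}$ as $k\to\infty$. To achieve $(\alpha,1-\alpha)$, $O(\log\log T)$ slots suffice and $\Omega(\log\log T/\log\log\log T)$ are necessary.*

*Proof.* For the upper bounds, use Theorem 2 with $R=C(1+nm)T^\alpha L$, or always abstain if this exceeds $T$. Any $r\ge r_0:=\lceil\max\{2/\alpha,3/(1-\alpha)\}\rceil$ gives $\lambda^2\le T^\alpha$ and $\lambda^3\le T^{1-\alpha}$.

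For part 1, the choice $r=\lfloor\sqrt k\rfloor$, $m=1$, $n=k-1600(r+1)$ gives the exponent $1-\alpha+(2\alpha-1+1/r)/(n-3)$. The choice $m=0$, $r=\lceil\log T/\log\log T\rceil$ gives $\lambda\le\log T$. For part 2, take $r=r_0$ and $n=7$. The loss in the exponent is at most $2^{-m}$, which amounts to a constant factor once $m\ge\log_2\log_2T$.

The classes in Theorems 4 and 5 have size polynomial in $T$. A learner achieving $(\alpha,\mu)$ on them is therefore $R$-frugal with $R=\lceil T^\alpha\log^{c+1}T\rceil$. For $\alpha>1/2$, apply Theorem 4 with $a=\lfloor\frac16(R^2/T)^{1/(k+1)}\rfloor$. For fixed $k$ this gives $\mu\ge1-\alpha+(2\alpha-1)/(k+1)$. If $\mu=1-\alpha$, it forces $T^{(2\alpha-1)/(k+1)}\le\operatorname{polylog}T$, so $k=\Omega(\log T/\log\log T)$.

For $\alpha\le1/2$ and fixed $k$, Theorem 5 gives $\mu\ge1-\alpha+\alpha/(8Q^k)$. If $k\le\log\log T/(5\log\log\log T)$, then $Q^k\le(\log T)^{2/5+o(1)}$. Hence $\zeta\ge e^{\sqrt{\log T}}$ for large $T$, which exceeds both $(6u)^k$ and every fixed power of $\log T$. ∎

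## 5 The Oblivious Case

For $\alpha\ge1/2$, the need for a growing number of slots is due entirely to adaptivity. Against a fixed sequence, the server can update only on exploratory rounds. The loaded classifiers are then distributed as fresh draws in every round, and §C shows the following.

**Theorem 7.** *If $2\sqrt{TL}\le R\le T$, there is a $2$-slot learner with $\mathbb E[A_T-A_T^*]\le R$ and $\mathbb E[M_T]\le40TL/R$ against every oblivious adversary.*

## 6 Discussion

A device can attain the optimal rates with a number of classifiers that is independent of the class and grows very slowly with $T$. Against adaptive adversaries this number must grow, and it is exponentially larger when mistakes must be polynomially rarer than excess abstentions.

Several questions remain. For $\alpha\le1/2$, our bounds on the number of slots differ by a factor of $\log\log\log T$. The constants in RELAY were chosen to keep the proofs short, and are too large for direct use. The server maintains a weight for every classifier, and we have not tried to make this efficient. Finally, the lower bounds concern devices that access an instance only through members of $\mathcal F$. Devices that may run other small programs would need a different argument.

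## A Analysis of RELAY Against Adaptive Adversaries

By conditioning on its randomness, we may take the adversary to be deterministic. In §A.1–A.3 we assume (1), fix an epoch, and condition on the past at its start. Sums run over the rounds of this epoch.

Let $\rho_t,\beta_t,\omega_t$ be the $\pi$-weights of the correct, silent and wrong classifiers in round $t$. Let $s_t$ be the weight of those that output $v_t$, and let $\psi_t=1-\beta_t^8$. Scouts influence nothing before they are used, so we regard them as drawn at that moment. Then $q_t$ is the conditional probability of abstaining, given the past, $(X_t,Y_t)$, the gates and the panels. This defines $q_t$ in every round. Put
$$d_t=q_t\omega_t+\beta_t\min\{q_t,\eta(1-q_t)\},\qquad D=\mathbb E\sum_t d_t .$$

Expressions involving $h_t$ refer to rounds in which a stage is available. Write $\bar h_t=h(i_t+1)$. By (1), a routine round abstains with probability at most $1/2$. Also, $h(i+1)\le\lambda\max\{h(i),1/T\}$ for every $i$. Hence
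$$q_t\ge\max\{p,h_t/J\},\qquad 1-q_t\ge\tfrac12\max\{\psi_t,1-h_t\},\qquad h_t\le\bar h_t\le q_t/\eta. \tag{2}$$

### A.1 Gates

**Lemma 8.** *The expected number of routine rounds with $s_t<1/\Lambda$ is at most $\bar T/T$.*

*Proof.* Condition on the play before some stage begins. Its gate is independent of this play. Imagine that from then on the learner always plays a most frequent label among the first $4r$ gate members. This produces a sequence of contexts and actions that is independent of the last $4r$ members.

In a routine round, fewer than $2r$ members fail to output $v_t$, so more than $2r$ members of each half output it. By induction, the imagined context and action equal $X_t$ and $v_t$ in every routine round of the stage.

In any one imagined round, a label of weight below $1/\Lambda$ is output by at least $2r$ of the last $4r$ members with probability at most $\binom{4r}{2r}\Lambda^{-2r}\le\lambda^{-2r}=T^{-2}$. So each stage contributes at most $1/T$. The number of stages begun is at most the length of the epoch. ∎

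The next lemma charges handovers to $D$.

**Lemma 9.** *Let $\Psi=\mathbb E\sum_t h_t\psi_t$. Then $\eta\Psi\le18D$.*

*Proof.* We argue stage by stage. Condition on the panels and on the play before the stage, and let sums run over the stage. Generate handovers from independent uniform variables $U_t$, so that one occurs when $U_t<h(i_t)$. Let $\tau$ be the time of the handover. If there is none, set $\tau=\infty$, with $\psi_\infty=0$. We must bound $\mathbb E\psi_\tau$.

Draw an independent *ghost* $g_0\sim\pi$. Define $i_t^+$ in the same way as $i_t$, but for the gate together with the ghost. Then $i_t\le i_t^+\le i_t+1$. Let $\tau^+$ be the first round of the stage with $U_t<h(i_t^+)$, or $\infty$ if there is none. Thus $\tau^+\le\tau$.

Before $\tau^+$ we have $i_t^+<2r$, so the round is routine and $v_t$ is the majority label of all $8r+1$ classifiers. Therefore $\tau^+$, and the example presented at that time, are symmetric functions of these $8r+1$ classifiers. Given their multiset and all the coins, the ghost is a uniformly random one of them.

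Let $\mathsf C,\mathsf S,\mathsf W$ be the events that $\tau^+<\infty$ and the ghost is correct, silent or wrong at $\tau^+$. At that time at least $i^+_{\tau^+}\ge r+1\ge(8r+1)/8$ of the classifiers are not correct. By symmetry,
$$\mathbb E\psi_{\tau^+}\le8\,\mathbb E[\psi_{\tau^+}\mathbf 1_{\mathsf S}]+8\,\mathbb P(\mathsf W).$$

If $\tau^+<\tau$, then adding the ghost did not raise the largest label count at time $\tau^+$. If the ghost is also correct, then the gate's most frequent label is wrong, and at least as many of the $8r+1$ classifiers are wrong as are correct. This last event is symmetric, so $\mathbb P(\mathsf C,\tau^+<\tau)\le\mathbb P(\mathsf W)$. Since $\psi_\tau\le\psi_{\tau^+}+\mathbf 1\{\tau^+<\tau\}$, we obtain
$$\mathbb E\psi_\tau\le8\,\mathbb E[\psi_{\tau^+}\mathbf 1_{\mathsf S}]+\mathbb P(\mathsf S,\tau^+<\tau)+10\,\mathbb P(\mathsf W).$$

The event $\tau^+=t$ requires $U_t<\bar h_t$, and the event $\tau^+=t<\tau$ requires $h_t\le U_t<\bar h_t$. The ghost is independent of the actual play. Hence
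$$\mathbb E\psi_\tau\le\mathbb E\sum_t\big[8\beta_t\psi_t\bar h_t+\beta_t(\bar h_t-h_t)+10\,\omega_t\bar h_t\big].$$
By (2), both $\psi_t\bar h_t$ and $\bar h_t-h_t$ are at most $2\min\{q_t/\eta,1-q_t\}$, and $\bar h_t\le q_t/\eta$. So the summand is at most $18d_t/\eta$. ∎

### A.2 Panels

Let $\Gamma=\mathbb E\sum_{t\text{ routine}}(1-s_t)$.

**Lemma 10.** *The following hold for each panel $l$ and each $\theta\le1/2$.*

1. *The probability that its coin shows heads during the epoch is at most $2np\Lambda_l\Gamma$.*
2. *The expected number of routine rounds in which $s_t<\theta$ and panel $l$ does not object is at most $8n\Lambda_l\theta^n\Gamma$.*

*Proof.* Consider the *shadow* epoch obtained by deleting panel $l$ and keeping all other randomness. It is independent of that panel and its coins. The actual epoch follows the shadow until the panel's coin first shows heads, and ends in that round.

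Put $\varkappa=np\Lambda_l\le1$ and $x=\varkappa\sum(1-s_t)$, where the sum is over the shadow's routine rounds. Given the shadow, the panel objects and tosses heads in such a round with probability at most $\varkappa(1-s_t)$. So it ever does so with probability at most $\min(1,x)$.

For the same reason, the actual epoch reaches a routine shadow round $t$ with probability at least $\big(1-\varkappa\sum_{t'<t}(1-s_{t'})\big)_+$, the sum being over earlier routine rounds. Comparing a left Riemann sum with its integral gives
$$\varkappa\Gamma\ge\mathbb E\int_0^x(1-z)_+\,dz\ge\tfrac12\,\mathbb E\min(1,x). \tag{3}$$
This proves part 1.

Let $K$ count the shadow's routine rounds with $s_t<\theta$. By independence, the quantity in part 2 is at most $\theta^n\mathbb EK$. Put $K_0=\lceil1/\varkappa\rceil\le2/\varkappa$. Since $x\ge\varkappa K/2$, (3) gives $\mathbb E\min(K,K_0)\le4\Gamma$. Every routine round ends the shadow with conditional probability at least $p$, so
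$$\mathbb E(K-K_0)_+\le\frac{\mathbb P(K\ge K_0)}p\le\frac{4\Gamma}{pK_0}\le4n\Lambda_l\Gamma .$$
Thus $\mathbb EK\le8n\Lambda_l\Gamma$. ∎

### A.3 Proof of Lemma 1

Let $W$ be the expected number of routine rounds with $v_t\ne Y_t$, and put $\nu=\min(p,\eta)$. When $v_t\ne Y_t$ we have $\omega_t\ge s_t$, and so $d_t\ge ps_t$. When $v_t=Y_t$ we have $1-s_t=\beta_t+\omega_t$, and (2) gives $d_t\ge\frac\nu2(1-h_t)(1-s_t)$. With Lemma 8, these yield
$$W\le\frac{\bar T}T+\frac{\Lambda D}p,\qquad \Gamma\le W+\frac{2D}\nu\le\frac{\bar T}T+\frac{2\Lambda D}\nu. \tag{4}$$

*Proof of the bound on $\Phi$.* Since $c_t/(1+c_t)\ge c_t/2$, the update gives
$$\mathbb E[\Phi'/\Phi]\le1+\frac{1}{1-\eta}\cdot\eta\,\mathbb E\sum_tq_t\rho_t-\frac D2 .$$
We bound $\eta\,\mathbb E\sum q_t\rho_t$ according to the cause of the abstention.

- The coin of bias $p$ contributes at most $\eta p\bar T$.
- By Lemma 10, (4) and (1), the panels contribute at most $2\eta nmp\Lambda\Gamma\le\eta p\bar T+D/16$.
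- The coin of bias $1/J$ contributes at most $\eta\Psi/J$, since $\rho_t\le\psi_t$.
- Running out of stages requires $J$ predictions by scouts. The expected number of these is at most $\Psi$, so this cause contributes at most $\eta\Psi/J$.
- Silent scouts contribute $\eta h_t(1-1/J)\beta_t^8\rho_t$ in round $t$. We have $\beta_t^8\rho_t\le\beta_t^8(1-\beta_t)\le\beta_t\psi_t/8$. We also have $h_t(1-1/J)\psi_t\le\min\{q_t/\eta,1-q_t\}$, by (2) and because the left side is the probability that the scouts predict. The total is at most $D/8$.

By Lemma 9, the sum is at most $2\eta p\bar T+(\frac1{16}+\frac{36}{200}+\frac18)D$. Multiplying by $1/(1-\eta)\le200/199$ gives at most $3\eta p\bar T+\frac38D$. ∎

*Proof of the mistake bound.* The scouts make a mistake in round $t$ with probability at most $8h_t\omega_t\le8Jd_t\le8d_t/p$. So the expected number of mistakes is at most $8D/p+W$. For $m=0$, (4) completes the proof.

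For $m\ge1$, put $\delta=\frac12(48n\Lambda_mp/\nu)^{-1/(n-3)}$. Among the rounds counted by $W$, those with $s_t<1/\Lambda$ contribute at most $\bar T/T$, and those with $s_t\ge\delta$ contribute at most $D/(p\delta)$.

Assign each remaining round to the largest $l\le m$ with $s_t\ge1/\Lambda_l$. Then $\Lambda_l>2$ and $s_t<\theta_l$, where $\theta_m=\delta$ and $\theta_l=\min(\delta,\Lambda_l^{-1/2})$ for $l<m$. If the assigned panel objects, then $d_t\ge(1-h_t)p\Lambda_ls_t\ge(1-h_t)p$. Such rounds contribute at most $D/p$ in total.

By Lemma 10, the other rounds contribute at most $8n\Gamma\sum_{l:\Lambda_l>2}\Lambda_l\theta_l^n$. For $l<m$ we have $\Lambda_l\theta_l^n\le\delta^{n-3}\Lambda_l^{-1/2}$. Since $\Lambda_l=\Lambda_{l+1}^2$, we have $\sum_{l:\Lambda_l>2}\Lambda_l^{-1/2}<2$. This contribution is therefore at most $24n\Lambda_m\delta^{n-3}\Gamma\le\nu\Gamma/(2p)$. By (4), this is at most $W/2+D/p$.

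Rearranging gives $W\le2\bar T/T+6D/(p\delta)$. Finally $1/\delta\le C\xi$, because $\Lambda_m\le4\lambda^{2^{1-m}}$ and $p/\nu\le1+p/\eta$. ∎

### A.4 Proof of Theorem 2

The assumption on $R$ ensures (1) in every phase with $p\le1/J$, for the value of $m$ used in that phase. Condition on the start of such a phase. Let $\Phi_{\rm end}$ be its final potential. Call the phase *complete* if $\Phi_{\rm end}\le e^{-4JL}$, and let $P$ be the probability of this. Index its epochs by $e$. Then $\mathbb E\sum_e\bar T_e\le T$, and $\eta pT=L$.

*Proof of the mistake bound.* Every multiplier is at least $1/2$, so $\Phi_{\rm end}\ge e^{-4JL}/2$. Lemma 1 and Jensen's inequality give $\mathbb E\log\Phi_{\rm end}\le3L-\frac18\mathbb E\sum_eD_e$. Hence $\mathbb E\sum_eD_e\le CL$.

The terms $2\bar T_e/T$ have expected sum at most $2$ over the whole game. Apart from these, phase $j$ makes at most $C\xi L/p\le C2^{-j}\xi TL/R$ mistakes in expectation. For $m=0$, summing over $j$ proves the claim.

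For $m\ge1$, the value of $\xi$ in a phase with panels is at most $2^{j/2}\big(\lambda^{2^{1-m}}(1+R^2/(TL))\big)^{1/(n-3)}$, since $n\ge7$. The sum over these phases is again geometric. In the phases without panels, $1/p<64nm\Lambda^2$ and $p$ doubles each time, so they contribute at most $Cnm\lambda^3L$. ∎

*Proof of the excess abstention bound.* By Lemma 1, $Z_e=\Phi_e\exp(-3\eta p\sum_{e'\le e}\bar T_{e'})$ is a supermartingale starting at $1$. Therefore
$$\mathbb E(\log\Phi_{\rm end})_+\le\mathbb E\log(1+Z_{\rm end})+3L\le4L,\qquad\text{and so}\qquad \mathbb E\log\Phi_{\rm end}\le4L-4JLP.$$

Let $\mathrm{Reg}_t(f)$ be the learner's abstentions minus the silences of $f$, counted from the start of the phase through round $t$. Define
$$S_t(f)=\mathbf 1\{f\text{ has not been wrong in this phase}\}\,(1-\eta)^{-\mathrm{Reg}_t(f)}/w_t(f),$$
where $w_t$ is the weight after round $t$. A round on which $f$ is correct leaves $S_t(f)$ unchanged. A round on which $f$ is silent multiplies it by $q_t(1+c_t)+(1-q_t)(1-\eta)\le1$ in conditional expectation. So each $S_t(f)$ is a nonnegative supermartingale starting at $1$. At the end of the phase, therefore,
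$$\mathbb E\log\max_fS(f)\le L\qquad\text{and}\qquad\max_fw(f)\le e^L\Phi_{\rm end}. \tag{5}$$

Let $\mathrm{Reg}^j$ be the largest final value of $\mathrm{Reg}(f)$ among classifiers that are not wrong during phase $j$. Put $\eta'=-\log(1-\eta)\in[\eta,2\eta]$. By (5), $\eta'\,\mathbb E\,\mathrm{Reg}^j\le6L-4JLP$. Hence
$$\mathbb E\,\mathrm{Reg}^j\le6B_j-2JB_jP\le JB_j-JB_{j+1}P.$$
The last bound also holds, with $P=0$, for a phase with $p>1/J$, since then $T<JB_j$.

Now $A_T-A_T^*\le\sum_j\mathrm{Reg}^j$, and phase $j+1$ starts only if phase $j$ is complete. The expectations telescope to at most $JB_0=R$. ∎

### A.5 Proof of Theorem 3

We use two published facts about a binary class of Littlestone dimension $d$.

- For each horizon $T'$, there are at most $(T'+1)^d$ deterministic online predictors, depending only on the instances, such that every member of the class is reproduced by one of them on any given sequence of at most $T'$ instances [BPS09].
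- There is an online learner that outputs finitely supported distributions on the class, and whose error probabilities sum to at most $d_0=O(d)\operatorname{polylog}T$ on every realisable sequence of length at most $T$ [DG22, Thm. 1.1].

Apply the first fact to the binary class that defines $d$, querying every $z$ at each context. This gives a set $\mathcal E$ of at most $(T|\mathcal Y|+T+1)^d$ online predictors with values in $\mathcal Y\cup\{\bot\}$. On any $T$ contexts, each $f\in\mathcal F$ is reproduced by one of them. Put $L=1+\log|\mathcal E|+d_0\log4$.

Within a phase, the server runs each $E\in\mathcal E$ on the contexts that it has observed. It feeds the examples $((x,E\text{'s value at }x),1)$ to the learner from the second fact, which returns a distribution $\pi^E$ on $\mathcal F$. If these examples are not realisable, let $\pi^E$ be the point mass at $f_\bot$.

The server keeps weights on $\mathcal E$, initially $1$. It takes $\Phi$ to be their average, and $\pi$ to be the weighted mixture of the $\pi^E$. If $\varphi(f)\in[1/2,2]$ is the multiplier in Algorithm 1, the weight of $E$ is multiplied by $\mathbb E_{\pi^E}\varphi$. Then $\Phi'/\Phi=\mathbb E_\pi\varphi$ as before, and Lemma 1 is unaffected.

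It remains to check (5), with $w(f)$ defined as the product of the multipliers of $f$. Suppose that $E$ reproduces $f$ on the observed contexts, and that $\pi^E$ disagrees with $f$ on the current context with probability $\varepsilon$. Then
$$\mathbb E_{\pi^E}\varphi\ge\varphi(f)(1-3\varepsilon/4)\ge\varphi(f)4^{-\varepsilon}.$$
Hence $w(f)\le4^{d_0}|\mathcal E|\,\Phi\le e^L\Phi$.

Next, $S(f)$ depends on $f$ only through its values on the contexts of the phase. It thus equals $S(E)$ for some $E\in\mathcal E$ run on *all* of these contexts. Each $S(E)$ is a supermartingale starting at $1$, so $\mathbb E\log\max_fS(f)\le\log|\mathcal E|\le L$. ∎

## B Lower Bounds

Both adversaries divide time into blocks. At the start of a block, the adversary can compute the conditional law of the learner's state given the history, and probabilities within the block refer to this law. Up to and including its first abstention in the block, the learner's actions depend only on its state, its coins and the outputs of the loaded classifiers. In particular, they do not depend on the block's labels.

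### B.1 Proof of Theorem 4

Contexts are subsets of $I=\{1,\dots,ak+1\}$. For $i\in I$, let $f_i(x)=1$ if $i\in x$, and $f_i(x)=\bot$ otherwise. A *plain* round has context $I$ and label $1$.

Put $K=\binom{ak+1}k\le(6a)^k$, so that $Ka\le R^2/T\le T$. Put $w=\lfloor T/(8Ru)\rfloor\ge T/(16Ru)$. The adversary uses $8R$ blocks of length $H=uw$, followed by plain rounds.

If the learner would abstain during a plain block with probability above $1/2$, the adversary plays a plain block. Otherwise it runs a *trial*, as follows. By averaging, there is a $k$-set $S\subseteq I$ such that, with probability at least $1/(2K)$, every loaded $f_i$ has $i\in S$ and the learner would not abstain during a plain block. The adversary presents the context $S$ throughout the block. On that event the learner sees the same outputs as in a plain block.

Let $\sigma(t)$ be the probability of no abstention in the first $t$ rounds of the trial. Then $\sigma(uw)\ge1/(2K)\ge2^{-u}$. So some $j<u$ has $\sigma((j+1)w)\ge\sigma(jw)/2$. If the learner has not abstained in the first $jw$ rounds, the adversary *strikes*, making the next $w$ labels independent fair bits. All other labels are $1$. After $a$ strikes, it plays only plain rounds.

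A trial leads to a strike with probability at least $1/(2K)$. The number $Z$ of trials thus satisfies $\mathbb EZ\le2Ka$. Given a strike, the learner predicts on at least $w/2$ of its rounds in expectation, and so makes at least $w/4$ mistakes in expectation.

At most $ak$ of the $f_i$ are ever wrong, and the others are silent only during trials. Hence $\mathbb EA_T^*\le H\,\mathbb EZ\le2KaH\le R/4$, and $\mathbb EA_T\le5R/4$.

Let $X$ count the plain blocks before the $a$th strike. Then $\mathbb EX\le2\,\mathbb EA_T\le5R/2$. If fewer than $a$ strikes occur, then $X+Z=8R$. Since $\mathbb EZ\le R/4$, Markov's inequality shows that this has probability below $1/2$. Therefore $\mathbb EM_T\ge aw/8$. ∎

### B.2 Proof of Theorem 5

Let $I=\{1,\dots,4kT\}$, $\mathcal X=\{0,1\}^I$ and $f_i(x)=x_i$. A *plain* round has the all-ones context and label $1$. Put
$$H=\lfloor T/(16R)\rfloor,\qquad\kappa_j=V^{-1/(2Q^j)},\qquad w_j=\lceil H\sqrt{\kappa_j}\rceil\qquad(0\le j\le k).$$
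The hypothesis reads $\zeta=\kappa_k^{-1/4}\ge(6u)^k$. It implies that $\kappa_k\le6^{-4}$, that $V\ge6^{8Q}$, and that $H\ge T/(32R)\ge\kappa_0^{-1/2}$.

We first describe an auxiliary game, in which no $f_i$ need be error-free. A *schedule* for a block of $H$ rounds consists of fixed labels and, for each $i\in I$, a random mark bit and a random row of $H$ outputs for $f_i$. These pairs are i.i.d. over $i$, and independent of the learner's state. Let $G\subseteq I$ be the set loaded at the start of the block.

The learner is *quiet at $t$* if, in the first $t$ rounds of the block, it never abstains and plays $0$ at most $w_0/2$ times. The adversary follows a schedule while the learner is quiet, and plays plain rounds for the rest of the block.

The *exposure* of the block is the fraction of $I$ that lies outside $G$ and is wrong on an abstention round. Rows outside $G$ are independent of the learner's actions through its first abstention. So the expected exposure due to rounds after $t$ is at most $\mathbb P(\text{quiet at }t)$ times the largest probability that a row is wrong in any one such round.

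**Lemma 11.** *Suppose that the learner would be quiet throughout a plain block with probability at least $1/2$. Then there are a schedule and a number $\chi\ge1/R$ such that the expected exposure is at most $\chi$, and the expected number of mistakes is at least $\chi H\zeta/4$.*

*Proof.* Let $U$ be the number of unmarked members of $G$. Say that a schedule has *level $j$* if it marks each index with probability at most $\kappa_j$, is plain after some time $t_j$, and has the following properties, where $\sigma_j=\mathbb P(\text{quiet at }t_j)$.

- (a) $\sigma_j\ge\prod_{i<j}\kappa_i^{1/4}$, and the expected exposure is at most $\kappa_j\sigma_j$.
- (b) $\mathbb P(\text{quiet at }t_j,\ U>k-j)\le\kappa_j\sigma_j$.
- (c) $\mathbb P(\text{quiet at }t_j+H_j)\ge\sigma_j/2$ for some integer $H_j\ge H/(6u)^j$ with $t_j+H_j\le H$.

The plain schedule with no marks has level $0$, with $t_0=0$. Given a schedule of level $j$, we change it after time $t_j$ to obtain either the required schedule or one of level $j+1$. Write $\kappa=\kappa_j$, and write $\mathbb P_j$ for probability conditional on the learner being quiet at $t_j$.

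Put $\Delta=\lfloor H_j/3\rfloor$. Within the $\Delta$ rounds after $t_j$, fix $b=\lfloor\Delta/w_j\rfloor$ consecutive *bursts* of $w_j$ rounds each. Since $H_j\ge H\kappa^{1/4}$ and $w_j\le2H\sqrt\kappa$, we have $b\ge\max\{1,\kappa^{-1/4}/12\}$. A *strike* is a burst in which the label is $0$, the indices marked at level $j$ output $1$, and all others output $0$. A row is wrong there with probability at most $\kappa$.

*Case 0: a single strike in some burst, with no other change, leaves the learner quiet at the end of that burst with $\mathbb P_j$-probability at least $\kappa^{1/4}$.*

A quiet learner errs on at least half of the strike. The expected number of mistakes is thus at least $\sigma_jH\kappa^{3/4}/2$. The expected exposure is at most $\chi:=2\kappa\sigma_j$, and $\chi\ge\kappa_0^2\ge1/R$. Since $\kappa^{-1/4}\ge\zeta$, this is the required schedule.

Case 0 always applies when $j=k$. Indeed, a strike is invisible to the learner when $U=0$, so by (b) and (c) the probability in question is at least $1/2-\kappa\ge\kappa^{1/4}$.

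Suppose then that Case 0 fails, so that $j<k$. Put $\delta=\kappa_{j+1}/2$ and $\varepsilon=\delta^{2k+4}$. Since $\kappa_{j+1}^2\le\delta\le1/48$,
$$\kappa^{1/4}\le\delta^{13k^2}\le\varepsilon^{k+1}/48,\qquad\text{and so}\qquad(b\varepsilon^k)^{-1/2}\le\delta^{k+2}/2. \tag{6}$$

To *sweep* a set of indices in a burst means that each of them independently outputs $0$ throughout the burst with probability $\varepsilon$. All other outputs, and the label, remain $1$. The *full sweep* does this to all indices unmarked at level $j$, independently in every burst. Let $g$ be the $\mathbb P_j$-probability of being quiet at $t_j+2\Delta$ under the full sweep.

In both remaining cases, each unmarked index independently receives a *new mark* with probability $\delta$. The total marking probability is then at most $\kappa+\delta\le\kappa_{j+1}$. Let $\mathsf N$ be the event that no member of $G$ receives a new mark.

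*Case 1: $g\le\delta^{k+2}$.*

In every burst, sweep the indices that have neither an old nor a new mark. If all of $G$ is now marked, the learner sees plain rounds. By (c), it is thus quiet at $t_j+3\Delta$ with $\mathbb P_j$-probability at least $z:=\delta^k/2$. On $\mathsf N$ it sees the full sweep, so
$$\mathbb P_j(\mathsf N,\text{ quiet at }t_j+2\Delta)\le g\le2\delta^2z.$$
Put $\mathcal I=[t_j+2\Delta,\ t_j+3\Delta]$.

*Case 2: $g>\delta^{k+2}$.*

Call a burst of the full sweep a *hit* if all $U$ members of $G$ that are unmarked at level $j$ output $0$ in it. Given the learner's state and coins and the level-$j$ schedule, the bursts are independent, and each is a hit with probability $\varepsilon^U\ge\varepsilon^k$. To the learner, a hit looks exactly like a strike.

Let $g_i$ be the value of $g$ when burst $i$ is replaced by a strike. By the variance bound for a binomial variable and (6),
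$$\frac1b\sum_ig_i=\mathbb E_j\Big[\mathbf 1\{\text{quiet at }t_j+2\Delta\}\,\frac{\#\text{hits}}{b\varepsilon^U}\Big]\ge g-(b\varepsilon^k)^{-1/2}\ge\frac g2 .$$
Choose $i$ with $g_i\ge g/2$. Strike in burst $i$, and in the other bursts sweep only the newly marked indices.

If all of $G$ is now marked, the learner sees the process that defines $g_i$. It is thus quiet at $t_j+2\Delta$ with $\mathbb P_j$-probability at least $\delta^kg_i\ge z:=\delta^{2k+2}/2$. On $\mathsf N$ it sees only the strike. Since Case 0 fails,
$$\mathbb P_j(\mathsf N,\text{ quiet at }t_j+\Delta)\le\kappa^{1/4}\le\varepsilon=2\delta^2z.$$
Put $\mathcal I=[t_j+\Delta,\ t_j+2\Delta]$.

*Passing to level $j+1$.* In both cases $\kappa\le\kappa^{1/4}\le\varepsilon\le2\delta^2z\le z$, and the schedule is plain after the start of $\mathcal I$. At every time in $\mathcal I$,
$$\mathbb P_j(\text{quiet})\ge z\ge2^{-u},\qquad\mathbb P_j(\mathsf N,\text{ quiet})\le2\delta^2z .$$
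Take $u$ consecutive pieces of $\mathcal I$, each of length $H_{j+1}=\lfloor\Delta/u\rfloor\ge H_j/(6u)$. Across one of them, the probability of being quiet falls by a factor of at most two. Let $t_{j+1}$ be its start. This gives (c), and $\sigma_{j+1}\ge z\sigma_j\ge\kappa^{1/4}\sigma_j$.

The expected exposure is at most $(\kappa+\varepsilon)\sigma_j\le4\delta^2\sigma_{j+1}$. Off $\mathsf N$, the number $U$ has decreased, so the probability in (b) is at most $(\kappa+2\delta^2z)\sigma_j\le4\delta^2\sigma_{j+1}$. Since $4\delta^2\le\kappa_{j+1}$, the new schedule has level $j+1$. ∎

**The Auxiliary Game** Use $16R$ blocks. If Lemma 11 applies at the start of a block, play its schedule and call the block a trial. Otherwise play a plain block. *Stop* once more than half of the indices have been wrong on some abstention round. Play plain rounds after the stop, or after the last block. Let $M'$ and $A'$ count the mistakes and abstentions up to and including the round of the stop, or over the whole game if there is no stop.

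**The Actual Adversary** Draw $i^*\in I$ uniformly. Run the auxiliary adversary on the learner's actions, but overwrite coordinate $i^*$ of each context with the label before presenting it. On histories that are impossible in the auxiliary game, play plain rounds. Then $f_{i^*}$ is always correct, and $A_T^*=0$.

Couple the two games by using the same randomness. The learner acts identically in a round if, in the auxiliary game, $i^*$ has not yet been loaded and has not been wrong on an earlier abstention round. At most $kT=|I|/4$ indices are loaded during play, and $i^*$ is independent of the auxiliary game. So in each round counted by $M'$ and $A'$, this condition has conditional probability at least $1/4$. Therefore
$$\mathbb EM_T\ge\mathbb EM'/4,\qquad\mathbb EA'\le4\,\mathbb EA_T\le4R .$$

Let $\Sigma$ be the sum of the numbers $\chi$ over all trials. If $\mathbb E\Sigma\ge1/16$, then Lemma 11 gives $\mathbb EM'\ge H\zeta/64$.

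Suppose instead that $\mathbb E\Sigma<1/16$. A stop requires total exposure above $1/4$, so it has probability at most $1/4$. At least $12R$ blocks therefore begin before any stop, in expectation. The expected number of trials is at most $R\,\mathbb E\Sigma\le R$, so at least $11R$ of these blocks are plain, in expectation.

In each such plain block, with probability above $1/2$, the learner either abstains or makes more than $w_0/2$ mistakes. Hence $11R/2\le\mathbb EA'+2\,\mathbb EM'/w_0$. This gives
$$\mathbb EM'\ge\tfrac34Rw_0\ge\tfrac34HV^{3/4}\ge H\zeta/64 .$$
In either case, $\mathbb EM_T\ge H\zeta/256\ge2^{-13}\zeta\,T/R$. ∎

## C Oblivious Adversaries

*Proof of Theorem 7.* Condition on the sequence, which fixes $f^*$. In phase $j$, put $B_j=2^{j-1}R$, $p=B_j/T$ and $\theta=L/(pB_j)\le1$, and reset all weights to $1$. If $p\ge1$, abstain for the rest of the game. Otherwise load two independent draws from $\pi\propto w$. Define $\Phi,\beta_t,\omega_t$ as in §A, and let $a_t(f)=\mathbf 1\{f(X_t)=\bot\}$.

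In each round, toss a coin of bias $p$.

- On tails, play the first label that the pair offers, abstaining if both are silent. Neither update nor reload.
- On heads, abstain. Set the weights of the wrong classifiers to zero, multiply every other weight by $\exp(\theta(\beta_t^2-a_t(f)))$, and redraw the pair.

The phase is complete when $\Phi\le e^{-4L}$. Condition on its start, and let $P$ be the probability of completion.

Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E_{f\sim\pi}\,e^{\theta(\beta_t-a_t(f))}\le1+\theta^2\beta_t(1-\beta_t)\le e^{\theta\beta_t(1-\beta_t)}.$$
So the multipliers $\exp(\theta(\beta_t^2-a_t(f)))$ have mean at most $1$, and they are at least $1$ on the wrong classifiers. Each update therefore gives $\Phi'\le(1-\omega_t)\Phi$.

Given all the coins, the weights are deterministic, and in each round the loaded pair has law $\pi\otimes\pi$. Each coin is independent of the current weights. So the expected excess abstention in the phase is at most
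$$\mathbb E\sum_t\big(p+\beta_t^2-a_t(f^*)\big)\le B_j+\frac{\mathbb E\log w(f^*)}{p\theta}\le B_j+\frac{L-4LP}{p\theta}=2B_j-2B_{j+1}P,$$
where we used $w(f^*)\le N\Phi$ and $\Phi\le1$. A phase with $p\ge1$ costs at most $T\le B_j$. These bounds telescope to at most $2B_0=R$.

The expected number of mistakes in the phase is at most $2\,\mathbb E\sum_t\omega_t=\frac2p\,\mathbb E\sum_{t:\text{ heads}}\omega_t$. The last sum is at most $4L+1$, since $\Phi>e^{-4L}$ before the final update. Phase $j$ thus makes at most $10TL/B_j$ mistakes in expectation, and these bounds sum to $40TL/R$. ∎
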